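# MINIMAX OPTIMAL VARIABLE CLUSTERING IN $G$-EXCHANGEABLE MODELS, WITHOUT DISTRIBUTIONAL ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every random vector $\mathbf X\in\mathbb R^p$ has a unique coarsest partition of its coordinates into exchangeable groups. Bunea, Giraud and Luo proposed this partition as a target for variable clustering and showed how to estimate it under a Gaussian copula. We solve the estimation problem for arbitrary distributions. Two variables are separated by $\eta$ if exchanging them moves the law of $\mathbf X$ by $\eta$ in $p$-variate Kolmogorov distance. With $n$ observations and groups of size at least $m$, the minimax separation for exact recovery is, when smaller than one, of order

$$\sqrt{\frac{\log p}{n}}+\frac1{\sqrt m}\min\Big\{1,\sqrt{\frac{p\log(em)}{mn}}\Big\}.$$

One estimator attains this rate without knowing $m$, $\eta$ or the number of groups. The Gaussian rate $\sqrt{\log(p)/n}$ therefore holds for all distributions exactly when $m\gtrsim\min(\sqrt p,\,n/\log p)$. If the variables undergo unknown increasing transformations and $n\le p^{1-\delta}$, the minimax rate becomes $\sqrt{\log(p)/n}+1/\sqrt m$, which can be polynomially slower. Assuming that sparse noisy parities are hard to detect, $1/\sqrt m$ is also the order of separation at which the problem becomes computationally tractable.

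*Keywords and phrases:* variable clustering, partial exchangeability, copula, exact recovery, minimax rate, sparse parity.

## 1. Introduction

Model-based variable clustering starts from a population-level definition of similar variables. A definition that requires no assumptions was given by Bunea, Giraud and Luo [4]: $X_a$ and $X_b$ belong together if exchanging them leaves the law of $\mathbf X$ unchanged. They proved that the resulting *$G$-exchangeable model* is identifiable for every distribution.

They also named three obstacles to estimating it in general. It appears to call for high dimensional density estimation, it may be NP-hard, and unknown transformations of the variables complicate it further. They therefore turned to Gaussian copulas, where the partition can be read from a correlation matrix. There the optimal separation is $\sqrt{\log(p)/n}$, whatever the group sizes.

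We return to the general problem. Throughout, $p\ge4$, $m$ is a lower bound on the group sizes, and

$$\lambda:=\sqrt{\frac{\log p}{n}},\qquad D:=\frac pm\log(em),\qquad \rho:=\lambda+\frac1{\sqrt m}\Big(1\wedge\sqrt{\frac Dn}\Big).\tag{1}$$

The results, in the order in which they appear, are as follows.

*1: A separation metric for arbitrary distributions.* Section 2 measures separation by Swap, the Kolmogorov distance between the laws of $\mathbf X$ before and after an exchange. Swap involves all $p$ variables. We show that it is nevertheless controlled by bivariate margins, up to an error $7/\sqrt m$ that does not depend on $p$.

*2: The minimax rate.* Sections 3 and 4 show that the minimax Swap separation is of order $1\wedge\rho$, for all $n$, $p$ and $m\le p/4$, with no logarithmic gap. For bounded $m$ it is $\sqrt{p/n}$. For $m\gtrsim\sqrt p\wedge(n/\log p)$ it is $\sqrt{\log(p)/n}$. Thus group size matters a great deal outside the Gaussian model, and large groups can replace the Gaussian assumption entirely.

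*3: An adaptive estimator.* In Section 4, each candidate partition must produce evidence, checked on held-out data, for every pair of variables that it separates. We select the partition with the most groups among those that succeed. No density is estimated.

*4: The cost of unknown transformations.* When only the copula is $G$-exchangeable and $n\le p^{1-\delta}$, the minimax rate is $\lambda+1/\sqrt m$. For $m=\sqrt p$ and $n=p^{0.9}$, unknown margins slow the rate from $p^{-0.45}\sqrt{\log p}$ to $p^{-0.25}$.

*5: The computational boundary.* Section 5 shows that polynomial time and sample size suffice at separation $14/\sqrt m$. At separation $2^{-r-2}/\sqrt m$, the problem is at least as hard as detecting a noisy parity of $r$ bits.

Three limitations should be noted. The rate-optimal estimator is an exhaustive search. The hardness result is an average-case reduction, not a proof of NP-hardness. The exact rate with unknown margins remains open when $n\ge p^{1-o(1)}$ and $m\ll n/\log p$.

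### 1.1. *Contrast with clustering from pairwise associations*

The sharpest guarantees known to us concern partitions that are visible in a $p\times p$ matrix. Bunea, Giraud, Luo, Royer and Verzelen [5] determine minimax thresholds for two metrics on block covariance matrices, and analyze algorithms for sub-Gaussian data. Berthet, Rigollet and Srivastava [1] treat the two-block Ising model. Even, Giraud and Verzelen [8] give statistical and low-degree barriers for the related Gaussian mixture problem.

Perreault, Duchesne and Nešlehová [15] have the same target as ours, for general copulas. Their consistency result is for fixed $p$, and assumes that Kendall's matrix determines the partition. Exchangeable blocks are also fitted in [14], and [16] studies the discovery of symmetries of a regression function.

In our classes, two groups may be indistinguishable in all margins of a given order. We know of no earlier minimax rate in this generality.

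Several ingredients have precedents.

- For bivariate copulas, Swap is a standard measure of non-exchangeability [13, 9].
- Lemma 1 is a finite de Finetti estimate in the spirit of [7] and of Bobkov's bound for products [2]. Those results compare a limited number of coordinates with an i.i.d. mixture. We detach one coordinate from all the others.
- Random decoupling is classical [6].
- The second moment computation in Proposition 3 is of the kind used for block models [12].
- Reductions from noisy parity are familiar in agnostic learning [10].

The main new tools are Lemmas 2 and 3.

## 2. The $G$-exchangeable model and the Swap metric

We write $[p]=\{1,\dots,p\}$. Unless otherwise indicated, $C,C_0,C_1,\dots$ and $c_0$ are positive universal constants. For a partition $G=\{G_k\}$ of $[p]$, $|G|$ is its number of groups and $\mathcal S_G$ is the set of permutations that preserve each group. We set $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(p)})$, and $x^{ab}$ denotes $x$ with coordinates $a$ and $b$ exchanged. Inequalities between vectors are coordinatewise, and thresholds $t$ range over $(-\infty,\infty]^p$.

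### 2.1. *The target partition*

**Definition 1.** *For $a,b\in[p]$, let*

$$\mathrm{Swap}(a,b):=\sup_t\big|\mathbf P(\mathbf X\le t)-\mathbf P(\mathbf X\le t^{ab})\big|.$$

*The partition $G^*$ consists of the classes of the relation $\mathrm{Swap}(a,b)=0$.*

This is an equivalence relation, because the permutations that preserve a law form a group. Transpositions generate $\mathcal S_{G^*}$, so $\mathbf X_\sigma$ has the law of $\mathbf X$ for all $\sigma\in\mathcal S_{G^*}$. Any other partition with this property refines $G^*$. Hence $G^*$ is the minimal exchangeable partition of [4].

**Definition 2.** *The class $\mathcal F(m,\eta)$ contains all laws on $\mathbb R^p$ for which every group of $G^*$ has size at least $m$, and $\mathrm{Swap}(a,b)\ge\eta$ whenever $a,b$ lie in different groups.*

*The class $\mathcal C(m,\eta)$ contains all laws with continuous margins $F_1,\dots,F_p$ for which the law of $\mathbf U=(F_a(X_a))_{a\le p}$ belongs to $\mathcal F(m,\eta)$. In this class, $G^*$ denotes the partition of $\mathbf U$.*

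Given $n$ independent copies of $\mathbf X$, define

$$\eta^*_{\mathcal F}:=\inf\Big\{\eta>0:\ \inf_{\widehat G}\sup_{\mathcal F(m,\eta)}\mathbf P(\widehat G\ne G^*)\le\tfrac14\Big\},$$

and define $\eta^*_{\mathcal C}$ likewise. Both are at most 1, since for $\eta>1$ only the one-group partition can occur.

### 2.2. *Comparison with bivariate margins*

A distribution-free analogue of the Cord metric of [4] is

$$\mathrm{Cord}_2(a,b):=\max_{c\ne a,b}\ \sup_{s}\big|\mathbf P(X_a\vee X_c\le s)-\mathbf P(X_b\vee X_c\le s)\big|.$$

Clearly $\mathrm{Cord}_2\le\mathrm{Swap}$. A Gaussian copula with correlation matrix $R$ satisfies $\mathbf P(U_a\vee U_c\le\frac12)=\frac14+\frac{\arcsin R_{ac}}{2\pi}$. The models of [4] with Cord separation $\eta$ therefore belong to $\mathcal C(1,\eta/2\pi)$.

For a converse, fix a partition $G$ and indices $a\in G_k$, $b\in G_l$ with $k\ne l$. Define the following functions of $x\in\mathbb R^p$:

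$$\Phi_t:=\frac1{|\mathcal S_G|}\sum_{\sigma\in\mathcal S_G}\mathbf 1\{x_\sigma\le t\},\qquad Q_k(s):=\frac1{|G_k|}\sum_{c\in G_k}\mathbf 1\{x_c\le s\},$$

$$\Delta(s):=Q_k(s)-Q_l(s),\qquad M_{s,s'}:=\Delta(s)Q_l(s')-\Delta(s')Q_l(s).$$

**Lemma 1.** *Suppose that $|G_k|,|G_l|\ge m$. Let $t^\circ$ be $t$ with $t_a$ and $t_b$ replaced by $\infty$. Then, for all $x$ and $t$,*

$$\big|\Phi_t-\Phi_{t^{ab}}-M_{t_a,t_b}\Phi_{t^\circ}\big|\le 4/m .$$

**Theorem 1.** *Let $\mathbf X$ be any random vector for which the groups of $G=G^*$ have size at least $m$. For $a,b$ in different groups,*

$$\mathrm{Swap}(a,b)\ \le\ 2\sup_s\mathbf E|\Delta(s)|+\frac4m\ \le\ 3\sqrt{\mathrm{Cord}_2(a,b)}+\frac7{\sqrt m}.\tag{2}$$

Both statements are proved in Appendix A.1.

## 3. Minimax lower bounds for cluster separation

**Theorem 2.** *Let $n\ge1$ and $1\le m\le p/4$.*

(i) *We have $\eta^*_{\mathcal F}\ge c_0(1\wedge\rho)$ and $\eta^*_{\mathcal C}\ge c_0(1\wedge\lambda)$.*

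(ii) *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $n\le p^{1-\delta}$, then $\eta^*_{\mathcal C}\ge c_\delta\big(1\wedge(\lambda+m^{-1/2})\big)$.*

The proof, in Appendix A.2, rests on three constructions. In the first, a single variable is hard to place. In the other two, the difference between two whole groups is tied to a label that the remaining variables encode. In the second construction this encoding has about $D$ unknown parameters. In the third it is concealed by the unknown margins.

**Remark 1.** Total variation cannot replace the Kolmogorov distance. For every $n$ and every $m\le p/4$, uniform recovery is impossible at total variation separation $1/2$. This is shown at the end of Appendix A.2.

## 4. Estimation of minimally separated clusters via certified partitions

In this section we observe $2n$ copies of $\mathbf X$, which affects only constants. Let $\mathbb P_n$ and $\mathbb P_n'$ be the empirical measures of the two halves of the sample, and let $Pf=\mathbf Ef(\mathbf X)$.

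### 4.1. *Witnesses and the algorithm*

Fix a candidate partition $G$ and a pair $a\in G_k$, $b\in G_l$ that it separates. We use two kinds of test functions, called witnesses.

An *orthant witness* is

$$\psi_t(x):=\mathbf 1\{x\le t\}-\mathbf 1\{x\le t^{ab}\}.$$

Note that $\sup_tP\psi_t=\mathrm{Swap}(a,b)$.

A *vote witness* asks whether $x_a$ and $x_b$ differ in the same direction as their presumed groups. Let $\zeta_1,\dots,\zeta_p$ be independent Bernoulli$(1/2)$ variables, and let $\mathrm{clip}(u)=(-1)\vee(u\wedge1)$. For $q\in\mathbb R^p$ and $\gamma\ge0$, set

$$Z_q:=\frac2{|G_k|}\sum_{c\in G_k}\zeta_c\mathbf 1\{x_c\le q_c\}-\frac2{|G_l|}\sum_{c\in G_l}\zeta_c\mathbf 1\{x_c\le q_c\},$$

$$w_{q,\gamma}(x):=\mathbf E_\zeta\big[\mathrm{clip}(\gamma Z_q)\mid\zeta_a=\zeta_b=0\big],$$

$$v_{q,\gamma}(x):=\big(\mathbf 1\{x_a\le q_a\}-\mathbf 1\{x_b\le q_b\}\big)\,w_{q,\gamma}(x).$$

We write $v_{s,\gamma}$ when all the $q_c$ equal $s$.

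**Algorithm 1**

- For each partition $G$ and each pair $a<b$ separated by $G$, use the first half of the sample to build a list $\mathcal W_{ab}(G)$.
  - *Plain version.* The list has two elements. The first is $\psi_t$, where $t$ maximizes $\mathbb P_n(\Phi_t-\Phi_{t^{ab}})$. The second is $v_{s,\gamma}$, where $(s,\gamma)\in\mathbb R\times[0,p]$ maximizes $\mathbb P_nv_{s,\gamma}$.
  - *Rank version.* The list contains $v_{q(s),\gamma}$ for $s=\frac1p,\dots,\frac{p-1}p$. Here $q_c(s)$ is the empirical $s$-quantile of variable $c$, and $\gamma=\frac14\min_j|G_j|^{1/2}$.
- Call $G$ *certified* if, for every pair $a<b$ that it separates, some $f\in\mathcal W_{ab}(G)$ satisfies $\mathbb P'_nf>40\lambda$.
- Output: a certified partition $\widehat G$ with the largest number of groups.

The one-group partition is always certified, so $\widehat G$ exists.

### 4.2. *Exact recovery*

Two difficulties must be overcome. The first is that there are $e^{\Theta(p\log p)}$ candidates, while the threshold is only of order $\sqrt{\log(p)/n}$. A candidate that is far from $G^*$ and has at least as many groups must split many disjoint exchangeable pairs. We need the corresponding witnesses to behave as if they were independent, although each may involve all $p$ variables. The next inequality provides this. It requires no martingale structure.

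**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent fair signs. For each $r$, let $u_r\in[-1,1]$, and let $I_r$ be the indicator that $(\xi_j)_{j\in T_r}$ takes a prescribed value, where $T_r\subseteq[N]\setminus\{r\}$. Then, for all $\mu\ge0$,*

$$\mathbf E\exp\Big(\mu\sum_{r=1}^Nu_r\xi_rI_r\Big)\le e^{N\mu^2}.$$

Call a function *admissible for $(a,b)$* if it is an orthant witness, or if it has the form $(\mathbf 1\{x_a\le s\}-\mathbf 1\{x_b\le s\})\,w_{q,\gamma}(x)$.

**Proposition 1.** *For each $G$ and each pair that it separates, let a list of at most $p$ admissible functions be built from the first half of the sample. With probability at least $1-2p^{-3}$, every $G\ne G^*$ with $|G|\ge|G^*|$ separates some pair for which $\mathbb P'_nf\le28\lambda$ for all $f$ in the list.*

The second difficulty is that $G^*$ must find good witnesses, although orthants have VC dimension $p$. Averaging over $\mathcal S_G$ lowers their effective dimension to $D$.

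**Lemma 3.** *Suppose that all groups of $G$ have size at least $m$. For any $x^1,\dots,x^n\in\mathbb R^p$, any $u\in\mathbb R^n$ and independent fair signs $\varepsilon_i$,*

$$\mathbf E\sup_t\Big|\sum_{i=1}^n\varepsilon_iu_i\Phi_t(x^i)\Big|\le C\sqrt D\,|u|_2 .$$

The factor $\log(em)$ in $D$ comes from the expected number of records in a random permutation.

A further factor $1/\sqrt m$ is gained from a dichotomy. If $\Delta$ is large, a vote succeeds. If it is small, then Lemma 1 shows that the process $\Phi_t-\Phi_{t^{ab}}$ has small fluctuations.

**Theorem 3.** *Let $n\ge1$ and $1\le m\le p$.*

(i) *If $\eta\ge C\rho$, the plain version satisfies $\mathbf P(\widehat G\ne G^*)\le1/p$ on $\mathcal F(m,\eta)$.*

(ii) *If $\eta\ge420\lambda+32/\sqrt m$, the rank version satisfies $\mathbf P(\widehat G\ne G^*)\le1/p$ on $\mathcal C(m,\eta)$.*

The proofs are in Appendices A.3 and A.4. Applying Theorem 3 to two halves of size $\lfloor n/2\rfloor$ and combining it with Theorem 2 gives our main result.

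**Corollary 1.** *For all $n\ge1$ and $1\le m\le p/4$,*

$$\eta^*_{\mathcal F}\asymp1\wedge\rho$$

*with universal constants. If $n\le p^{1-\delta}$, then*

$$\eta^*_{\mathcal C}\asymp1\wedge\big(\lambda+m^{-1/2}\big)$$

*with constants depending only on $\delta$. If $m\ge n/\log p$, then $\eta^*_{\mathcal C}\asymp1\wedge\lambda$ with no further condition on $n$.*

## 5. The computational boundary

Let $\widehat{\mathrm{Cord}}_2$ be the empirical version of $\mathrm{Cord}_2$, based on $n$ observations. In the class $\mathcal C$, it is computed after each observation of each variable has been replaced by its rank divided by $n$.

In the *$r$-sparse parity problem*, one observes independent copies of $(W,Y)$, where $W$ is uniform on $\{\pm1\}^d$ and $Y\in\{\pm1\}$. One must test $\mathbf E[Y\mid W]=0$ against $\mathbf E[Y\mid W]=\frac12\prod_{j\in S}W_j$, for an unknown set $S$ of size $r$.

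**Theorem 4.** (i) *Let $\eta\ge\max\{14/\sqrt m,\ 26(\log(p)/n)^{1/4}\}$. Place $a$ and $b$ together when $\widehat{\mathrm{Cord}}_2(a,b)\le9\lambda$. This takes $O(p^3n\log(en))$ operations and returns $G^*$ with probability at least $1-1/p$, on both $\mathcal F(m,\eta)$ and $\mathcal C(m,\eta)$.*

(ii) *Let $d\ge r\ge2$, $m\ge2$, $p=(d+2)m$ and $\eta=2^{-r-2}/\sqrt m$. Any estimator with error probability at most $1/4$ on $\mathcal F(m,\eta)$, or on $\mathcal C(m,\eta)$, yields a test for the $r$-sparse parity problem with both error probabilities at most $1/4$. The test uses the same $n$ and $O(np)$ additional operations.*

The proof is in Appendix A.5.

**Remark 2.** The known algorithms for sparse noisy parity take time $d^{\Omega(r)}$; see [17]. Assume only that there is no exponent $A$ for which time $O(d^A)$ suffices for every fixed $r$. Let $m\asymp p^\beta$ with $0<\beta<1$.

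At separation $14/\sqrt m$, part (i) solves the clustering problem with $O(m^2\log p)$ observations, in time $p^{5+o(1)}$. At separation $\kappa/\sqrt m$, Theorem 3 shows that $O(\kappa^{-2}p\log p)$ observations still suffice on $\mathcal F$. By part (ii), however, the exponent of the running time must diverge as $\kappa\to0$, however many observations are available.

## APPENDIX A: PROOFS

### A.1. Comparison with bivariate margins: Proof of Theorem 1

*Proof of Lemma 1.* Fix $x$ and let $Y=x_\sigma$, with $\sigma$ uniform on $\mathcal S_G$. The subvectors of $Y$ indexed by the groups are independent, and each is exchangeable. Put

$$B_c=\mathbf 1\{Y_c\le s\},\qquad \Pi=\prod_{c\in G_k\setminus\{a\}}\mathbf 1\{Y_c\le t_c\},\qquad g_k(s)=\mathbf E[B_a\Pi].$$

Let $\Pi_c$ be $\Pi$ without its factor of index $c$. It involves neither $Y_a$ nor $Y_c$, so $\mathbf E[(B_a-B_c)\Pi_c]=0$. The average of $B_c$ over $G_k$ is the constant $Q_k(s)$. Hence

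$$g_k(s)-Q_k(s)g_k(\infty)=\frac1{|G_k|}\sum_{c\in G_k\setminus\{a\}}\mathbf E\big[(B_a-B_c)(\Pi-\Pi_c)\big].$$

Now $\Pi_c-\Pi$ indicates that the constraint at $c$ is the only violated constraint in $\Pi$. These events are disjoint, so

$$|g_k(s)-Q_k(s)g_k(\infty)|\le1/m.$$

Define $g_l$ in the same way, with $b$ in place of $a$. The other groups contribute a common factor $\pi\in[0,1]$, so that

$$\Phi_t-\Phi_{t^{ab}}=\pi\,[g_k(t_a)g_l(t_b)-g_k(t_b)g_l(t_a)],\qquad \Phi_{t^\circ}=\pi\, g_k(\infty)g_l(\infty).$$

Replace each of the four factors in the bracket by its approximation, at a cost of at most $1/m$ each. Since $M_{s,s'}=Q_k(s)Q_l(s')-Q_k(s')Q_l(s)$, the lemma follows. □

*Proof of Theorem 1.* For $G=G^*$ we have $P\Phi_t=\mathbf P(\mathbf X\le t)$. Lemma 1 and the bound $|M_{s,s'}|\le|\Delta(s)|+|\Delta(s')|$ give the first inequality.

The second inequality is trivial if $m=1$. Otherwise choose $a'\in G_k\setminus\{a\}$ and $b'\in G_l\setminus\{b\}$, and write $\pi_{ac}=\mathbf P(X_a\vee X_c\le s)$. Expanding the square and using exchangeability,

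$$\mathbf E\Delta(s)^2\le(\pi_{aa'}-\pi_{ba'})+(\pi_{bb'}-\pi_{ab'})+\frac2m\le2\,\mathrm{Cord}_2(a,b)+\frac2m .$$

The Cauchy–Schwarz inequality completes the proof. □

### A.2. Minimax lower bounds: Proof of Theorem 2

We use Le Cam's method. Consider two priors on laws, whose sets of target partitions are disjoint. If the induced distributions of the sample are within $1/4$ in total variation, every estimator has worst-case error at least $3/8$. A $\chi^2$ divergence of at most $1/4$ is sufficient for this.

If $X_a,X_b,X_c$ are fair signs with distinct indices, then $\mathbf P(X_a=X_c=-1)=(1+\mathbf EX_aX_c)/4$, so

$$\mathrm{Swap}(a,b)\ge\tfrac14|\mathbf EX_aX_c-\mathbf EX_bX_c|.\tag{3}$$

To *jitter* integer-valued variables is to subtract independent uniform $(0,1)$ variables from them. Jittering preserves $G^*$, the orthant probabilities at integer thresholds, and all divergences. Jittered fair signs share one continuous margin, so their Swap distances are unchanged on the copula scale.

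**Proposition 2.** *Both $\eta^*_{\mathcal F}$ and $\eta^*_{\mathcal C}$ are at least $\epsilon/8$, where $\epsilon^2=\frac14\wedge\frac{\log(1+p/8)}{6n}$.*

*Proof.* Let the last $m$ variables all equal one fair sign $W$. Given $W$, let the others be independent signs, with mean $\epsilon W$ on a set $A$ and mean $-\epsilon W$ off it. Take $A=[m]$ under $P_0$, and $A=[m]\cup\{j\}$ under $P_j$, for $m<j\le p-m$. The three resulting sets have size at least $m$.

Apply (3) with $X_c=W$ when $a,b\le p-m$, and with a third index $c\le p-m$ otherwise. Variables in different sets are separated by at least $\min\{\epsilon/2,(\epsilon-\epsilon^2)/4\}\ge\epsilon/8$. After jittering, all these laws belong to both classes.

Under $P_0$, the likelihood ratios $(1+\epsilon WX_j)/(1-\epsilon WX_j)$ are independent, with second moment $1+4\epsilon^2/(1-\epsilon^2)\le e^{6\epsilon^2}$. The uniform mixture of the $P_j^{\otimes n}$ therefore has $\chi^2$ divergence from $P_0^{\otimes n}$ at most

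$$\frac{e^{6n\epsilon^2}-1}{p-2m}\le\frac14 .\qquad\square$$

The remaining constructions share a template. Write $\mathbf X=(\xi,W)$, with *targets* $\xi\in\{\pm1\}^{2m}$ and *context* $W\in\mathbb R^{p-2m}$. With the convention $\mathrm{sign}(0)=0$, let

$$\mathrm{maj}(\xi)=\mathrm{sign}\Big(\sum_{a\le m}\xi_a-\sum_{b>m}\xi_b\Big).$$

Given $W$ and a label $Y\in[-1,1]$, draw $\xi$ with density $1+Y\mathrm{maj}(\xi)$ relative to the uniform law. Each half of the targets is exchangeable within $\mathbf X$.

For $a\le m$, the uniform law gives $\mathbf E[\xi_a\mathrm{maj}(\xi)]=\binom{2m}m4^{-m}\ge1/(2\sqrt m)$, and the sign is reversed on the second half. Thus, for $a\le m<b\le2m$ and every lower orthant $O$,

$$\mathrm{Swap}(a,b)\ge\tfrac12\big|\mathbf E[(\xi_a-\xi_b)\mathbf 1\{W\in O\}]\big|\ge\frac{|\mathbf E[Y\mathbf 1\{W\in O\}]|}{2\sqrt m}.\tag{4}$$

If $\mathbf E[Y\mid W]=0$, the targets are uniform and independent of $W$, so all $2m$ of them are exchangeable.

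**Proposition 3.** *If $p\ge6m$, then $\eta^*_{\mathcal F}\ge c_0m^{-1/2}(1\wedge\sqrt{D/n})$.*

*Proof.* Let $J=\lfloor(p/m-2)/4\rfloor$, $L=\lfloor\log_4(3m+1)\rfloor$ and $d=JL$. Then $d\ge D/C$. Divide the context into two parts. Each part consists of $2J$ groups of size at least $m$, indexed by $(j,\nu)\in[J]\times\{\pm1\}$.

To generate the first part $W'$, draw $(j,\ell,\nu)$ uniformly from $[J]\times[L]\times\{\pm1\}$. Set each variable of group $(j,\nu)$ to $\ell$ with probability $4^{1-\ell}$, independently. Set all other variables of this part to $0$. Given a parameter $z'\in\{\pm1\}^{J\times L}$, put $Y'=\nu z'_{j\ell}$.

Generate the second part and $Y''$ independently in the same way, with a parameter $z''$. Let $Y=\kappa Y'Y''$.

*Separation.* In group $(j,\nu)$, for each $\ell$ such that $\nu z'_{j\ell}=-1$, require $4^{\ell-1}$ variables to be at most $\ell-1$. Distinct variables can be used for distinct $\ell$, because $(4^L-1)/3\le m$. These constraints define an orthant $O'$.

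Given $(j,\ell,\nu)$, the event $W'\in O'$ has probability $(1-4^{1-\ell})^N$, where $N$ counts the variables of that group whose threshold is below $\ell$.

- If $Y'=-1$, then $N\ge4^{\ell-1}$ and the probability is at most $1/e$.
- If $Y'=1$, then $N\le(4^{\ell-1}-1)/3$ and the probability is at least $2/3$.

Hence $\mathbf E[Y'\mathbf 1\{W'\in O'\}]\ge1/7$. The same holds for the second part. By (4), the two halves of the targets are separated by at least $\kappa/(98\sqrt m)$.

Finally, shift each context group by its own constant, so that the ranges of these groups and of the targets lie in disjoint intervals. All other pairs of groups then have Swap distance 1. The targets form one group if $\kappa=0$ and two groups if $\kappa>0$.

*Divergence.* Compare $\kappa=0$ with $\kappa=(1\wedge d/(2n))^{1/2}$, taking $z',z''$ uniform and independent. Revealing the triples $(j,\ell,\nu)$ can only increase the divergence. The likelihood ratio of one observation is then $1+\kappa Y'Y''\mathrm{maj}(\xi)$.

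Let $\vartheta=\kappa^2\mathbf E\,\mathrm{maj}(\xi)^2\le d/(2n)$, and let $R',R''$ be independent averages of $d$ fair signs. Then

$$1+\chi^2\le\mathbf E(1+\vartheta R'R'')^n\le\mathbf Ee^{n\vartheta R'R''}\le\mathbf Ee^{dR'^2/8}\le(3/4)^{-1/2}<5/4 .$$

The third and fourth inequalities use $\mathbf Ee^{uR'}\le e^{u^2/(2d)}$. For the fourth, this bound is integrated over a Gaussian $u$. □

**Proposition 4.** *Let $r=\lceil2/\delta\rceil$. If $n\le p^{1-\delta}$ and $p\ge8(2r)^r$, then $\eta^*_{\mathcal C}\ge2^{-r-1}/\sqrt m$.*

*Proof.* The context is a single group, of size $p'=p-2m\ge p/2$. For each observation, mark $r$ distinct context variables uniformly at random. Give them independent uniform levels $\ell_c\in\{1,2\}$, and give the others level $0$. Set $W_c=\ell_c-V$, where $V$ is uniform on $(0,1)$ and common to all $c$. Let

$$Y=\kappa(-1)^{\#\{c:\ \ell_c=2\}},\qquad\kappa\in\{0,1\},$$

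and jitter the targets.

*Separation.* For $O=\{W_c\le1\text{ for all }c\}$ we have $\mathbf E[Y\mathbf 1\{W\in O\}]=\kappa2^{-r}$. The targets have a common margin, so (4) holds on the copula scale.

Let $c\ne c'$ be context variables and let $a$ be a target. The median of $W_c$ is negative, and $W_c=W_{c'}$ when neither is marked. Hence

$$\mathbf P(U_c\vee U_{c'}\le\tfrac12)\ge\tfrac12-r/p'\ge\tfrac38 .$$

On the other hand $\mathbf E[Y\mid W_{c'}]=0$, so $\mathbf P(U_a\vee U_{c'}\le\frac12)=\frac14$. Thus $a$ and $c$ are separated by at least $1/8$. Both laws belong to $\mathcal C(m,2^{-r-1}/\sqrt m)$, with two and three groups respectively.

*Divergence.* Draw $S_c$ independently and uniformly from $[B]$, once for the whole sample. Replace $W_c$ by $W_c+S_c\mathbf 1\{W_c>0\}$. These maps are strictly increasing, so the margins remain continuous and the copula is unchanged.

Let $E$ be the event that each observation $i$ has a marked variable $c_i$ that is marked in no other observation. Then

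$$\mathbf P(E^c)\le n(nr/p')^r\le(2r)^r/p\le1/8 .$$

Condition on marked sets for which $E$ holds, and let $\ell_i$ be the level of $c_i$ in observation $i$. The observed contexts depend on $(\ell_i,S_{c_i})$ only through $\ell_i+S_{c_i}$. The laws of $(\ell_i,\ell_i+S_{c_i})$ and $(\ell_i,1+S_{c_i})$ are within $1/B$ in total variation.

Make this replacement for every $i$. The signs $(-1)^{\#\{c:\ell_c=2\}}$ become independent, fair, and independent of all observed contexts. The law of the sample then does not depend on $\kappa$. The two mixtures are therefore within $1/8+2n/B$ in total variation, and we take $B=16n$. □

*Proof of Theorem 2.* Part (i) follows from Propositions 2 and 3. When $p<6m$ we have $\rho\le C\lambda$, so Proposition 2 alone suffices. Part (ii) follows from Propositions 2 and 4. When $p<8(2r)^r$, $n$ is bounded in terms of $\delta$, and again Proposition 2 suffices. □

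*Proof of Remark 1.* In the template, replace $\mathrm{maj}(\xi)$ by $\prod_{a\le m}\xi_a$. Let all context variables equal $1+j$, with $j$ uniform on $[d]$, and let $Y=\kappa z_j$ for $z\in\{\pm1\}^d$. For $\kappa=1$, exchanging targets from different halves moves the law by $1/2$ in total variation. Exchanging a target with a context variable moves it by $1$. For uniform $z$, the divergence from $\kappa=0$ satisfies $1+\chi^2\le e^{n^2/(2d)}$. Let $d\to\infty$. □

### A.3. Wrong partitions are not selected: Proof of Proposition 1

*Proof of Lemma 2.* Let $\theta=\tanh\mu$. For $|y|\le1$, convexity gives $e^{\mu y}\le(1+\theta y)\cosh\mu$. Since $\cosh\mu\le e^{\mu^2/2}$ and $\theta\le\mu$, it suffices to prove that

$$\mathbf E\prod_r(1+\theta u_r\xi_rI_r)\le(1+\theta^2/2)^N.\tag{5}$$

For $R\subseteq[N]$, put $T(R)=\bigcup_{r\in R}T_r$. The product $\prod_{r\in R}I_r$ is either zero or the indicator that $(\xi_j)_{j\in T(R)}$ takes a prescribed value. Hence $\mathbf E\prod_{r\in R}\xi_rI_r$ vanishes unless $R\subseteq T(R)$, and its absolute value is at most $2^{-|T(R)|}$. The left side of (5) is therefore at most

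$$\sum_{R:\ R\subseteq T(R)}\theta^{|R|}2^{-|T(R)|}.\tag{6}$$

Draw an arc $r\to j$ whenever $j\in T_r$. If $R\subseteq T(R)$, we can choose for each $j\in R$ a parent in $R$ with an arc to $j$. There are no loops, so the cycles of the parent map are disjoint and have length at least two. Let $S(R)$ contain one vertex from each cycle. Then $|R|\ge2|S(R)|$, and every vertex of $R$ is reachable from $S(R)$ along arcs inside $R$.

Let $\omega$ be a uniformly random subset of $[N]$. For $S\subseteq[N]$, let $\mathrm{cl}(S)$ consist of $S$ and all vertices reachable from $S$ by paths whose later vertices lie in $\omega$. If $S=S(R)$ and $\omega\cap(T(R)\setminus S)=R\setminus S$, then $\mathrm{cl}(S)=R$. This event has probability $2^{|S|-|T(R)|}$. Consequently

$$\theta^{|R|}2^{-|T(R)|}\le(\theta^2/2)^{|S|}\,\mathbf P(\mathrm{cl}(S)=R).$$

For fixed $S$, these probabilities sum to at most one over $R$. So (6) is at most $\sum_S(\theta^2/2)^{|S|}=(1+\theta^2/2)^N$. □

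*Proof of Proposition 1.* Let $(a_r,b_r)$, $r\le N$, be disjoint pairs, each contained in a group of $G^*$. Let $f_r$ be admissible for $(a_r,b_r)$. We first show that, for $\mu\ge0$,

$$\mathbf E\exp\Big(\mu\sum_rf_r(\mathbf X)\Big)\le e^{16N\mu^2}.\tag{7}$$

*Orthant witnesses.* Let $x^\xi$ be $x$ with $a_r$ and $b_r$ exchanged whenever $\xi_r=-1$. For independent fair signs $\xi$, the vector $\mathbf X^\xi$ has the law of $\mathbf X$.

Each $f_r(x)$ is the product of an antisymmetric function of $(x_{a_r},x_{b_r})$, bounded by one, and of indicators of single other coordinates. For fixed $x$, the indicators belonging to another pair $j$ either hold for both values of $\xi_j$, or fail for both, or prescribe $\xi_j$. Thus $f_r(x^\xi)=u_r\xi_rI_r$ as in Lemma 2, possibly with $u_r=0$. This gives the bound $e^{N\mu^2}$.

*Functions of the second admissible form.* Use one vector $\zeta$ for all $r$. Then

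$$\sum_rf_r(x)=\mathbf E_\zeta\sum_{r:\ \zeta_{a_r}=\zeta_{b_r}=0}4\big(\mathbf 1\{x_{a_r}\le s_r\}-\mathbf 1\{x_{b_r}\le s_r\}\big)\,\mathrm{clip}(\gamma_rZ^{(r)}),$$

where each $Z^{(r)}$ depends only on coordinates $c$ with $\zeta_c=1$. By Jensen's inequality we may fix $\zeta$. Exchanging one of the pairs present in the sum changes the sign of its own term and leaves the other terms unchanged. Exchanging these pairs at random gives the bound $(\cosh4\mu)^N\le e^{8N\mu^2}$.

For a mixture of the two types, the Cauchy–Schwarz inequality gives (7). By Chernoff's bound,

$$\mathbf P\big(\mathbb P'_nf_r>28\lambda\text{ for all }r\le N\big)\le e^{-nN(28\lambda)^2/64}\le p^{-12N}.\tag{8}$$

*Counting partitions.* Call a pair *split* by $G$ if $G$ separates it and $G^*$ does not. For each $G\ne G^*$ with $|G|\ge|G^*|$, fix a maximal family of disjoint split pairs, and let $N$ be its size. We have $N\ge1$, since otherwise $G$ would be a strict coarsening of $G^*$.

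Delete the $2N$ endpoints. No split pair remains, so the restriction of $G$ is a coarsening of the restriction of $G^*$. It has at least $|G^*|-2N$ groups, and is thus obtained by at most $2N$ mergers.

There are at most $p^{2N}$ choices of endpoints, $p^{4N}$ choices of mergers, and $p^{2N}$ ways to reinsert the endpoints. So at most $p^{8N}$ partitions correspond to a given $N$. For each of them there are at most $p^N$ ways to choose one listed function per pair.

Conditionally on the first half of the sample, (8) bounds the probability of failure by $\sum_{N\ge1}p^{-3N}\le2p^{-3}$. □

### A.4. The true partition is certified: Proof of Theorem 3

Write $\|\cdot\|_n$ for the $L^2(\mathbb P_n)$ norm. For a class $\mathcal H$, let

$$\mathcal R(\mathcal H)=\mathbf E_\varepsilon\sup_{f\in\mathcal H}\Big|\frac1n\sum_i\varepsilon_if(\mathbf X_i)\Big|.$$

We use four standard facts.

**(F1)** For any probability measure on $\mathbb R^d$ and $0<\epsilon\le1$, the indicators of lower orthants have an $L^2$ $\epsilon$-net of size at most $(C/\epsilon)^{Cd}$ [18, Theorem 2.6.4].

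**(F2)** We have $\mathbf E\sup_{\mathcal H}|(\mathbb P_n-P)f|\le2\mathbf E\mathcal R(\mathcal H)$. If $\sup_{\mathcal H}\|f\|_n\le\varsigma$ and $\mathcal H$ has $\|\cdot\|_n$-covering numbers $N(\epsilon)$, then $\mathcal R(\mathcal H)\le Cn^{-1/2}\int_0^\varsigma\sqrt{\log(2N(\epsilon))}\,d\epsilon$ [18, Lemma 2.3.1 and Corollary 2.2.8].

**(F3)** A function of independent variables that changes by at most $2|u_i|$ when the $i$th variable changes is, after centering, sub-Gaussian with variance proxy $|u|_2^2$ [3, Theorem 6.2 and its proof].

**(F4)** A univariate empirical distribution function is uniformly within $\sqrt2\lambda$ of the true one, with probability at least $1-2p^{-4}$ [11].

By Jensen's inequality and (F1), the class $\{\Phi_t\}$ has $\|\cdot\|_n$-nets of size $(C/\epsilon)^{Cp}$. In the same way, $\{Q_k(s)\}$, $\{\Delta(s)\}$ and $\{M_{s,s'}\}$ have nets of size $(C/\epsilon)^C$. By right-continuity, all suprema below can be taken over countable sets.

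*Proof of Lemma 3.* We have $\Phi_t(x)=\mathbf E_\sigma\mathbf 1\{x\le t_\sigma\}$, with $\sigma$ uniform on $\mathcal S_G$. This quantity is unchanged when $x$ or $t$ is permuted within groups. We may thus assume that, within each group, every $x^i$ is nonincreasing and $t$ is nondecreasing.

Call $c$ a *record* of $\sigma$ if $\sigma(c)<\sigma(c')$ for all earlier $c'$ in its group. If $c$ is not a record, some earlier record $c'$ of its group has $\sigma(c')<\sigma(c)$. The constraint at $c'$ then implies the constraint at $c$, because

$$x_c\le x_{c'}\le t_{\sigma(c')}\le t_{\sigma(c)} .$$

So $\mathbf 1\{x^i\le t_\sigma\}$ is an orthant indicator in the $d(\sigma)$ record coordinates. These coordinates depend on neither $i$ nor $t$.

Apply (F1) with weights $u_i^2/|u|_2^2$, and then (F2). The quantity in the lemma is at most $C|u|_2\,\mathbf E_\sigma\sqrt{d(\sigma)}$.

The $j$th element of a group is a record with probability $1/j$. Since $\log(ey)/y$ decreases on $[1,\infty)$,

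$$\mathbf E\,d(\sigma)\le\sum_k\log(e|G_k|)\le D .$$

Jensen's inequality completes the proof. □

In the next two lemmas, $G=G^*$, all groups have size at least $m$, and $a\in G_k$, $b\in G_l$ with $k\ne l$. For $\gamma>0$, let

$$H_\gamma(u)=\min(\gamma u^2,|u|),\qquad h_\gamma=\sup_s\mathbf EH_\gamma(\Delta(s)).$$

The function $H_\gamma$ is 2-Lipschitz, and it satisfies $H_\gamma(2u)\le4H_\gamma(u)$ and $|u|\le H_\gamma(u)+1/\gamma$.

**Lemma 4.** *Let $0<\gamma\le\sqrt m/4$. Suppose that $\mathbf P(\mathbf 1\{X_c\le q_c\}\ne\mathbf 1\{X_c\le s\})\le\epsilon$ for all $c$. Then*

$$Pv_{q,\gamma}\ge\tfrac14\mathbf EH_\gamma(\Delta(s))-6\gamma/m-5\epsilon .$$

*Proof.* Let $B_c=\mathbf 1\{X_c\le s\}$ and $\bar w=\mathbf E_\zeta\,\mathrm{clip}(\gamma Z_q)$. Since $|w_{q,\gamma}-\bar w|\le2\gamma/m$,

$$Pv_{q,\gamma}\ge\mathbf E[(B_a-B_b)\bar w]-2\gamma/m-2\epsilon .$$

Changing one coordinate of $x$ changes $\bar w$ by at most $\gamma/m$. For $c\in G_k$, exchangeability therefore gives

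$$|\mathbf E[(B_a-B_c)\bar w]|=\big|\mathbf E\big[B_a\big(\bar w(\mathbf X)-\bar w(\mathbf X^{ac})\big)\big]\big|\le2\gamma/m .$$

Average over $c\in G_k$, and argue in the same way for $b$. Put $\widetilde\Delta=\mathbf E_\zeta Z_q$, so that $\mathbf E|\widetilde\Delta-\Delta(s)|\le2\epsilon$. We obtain

$$Pv_{q,\gamma}\ge\mathbf E[\widetilde\Delta\,\bar w]-6\gamma/m-4\epsilon .$$

For fixed $x$, the variable $Z'=Z_q-\widetilde\Delta$ is symmetric, with variance at most $2/m$. Chebyshev's inequality gives $\mathbf P_\zeta(\gamma|Z'|<\frac12)\ge\frac12$.

The function $g(u)=\mathbf E_\zeta\,\mathrm{clip}(\gamma(u+Z'))$ is thus odd and nondecreasing, with slope at least $\gamma/2$ on $|u|\le1/(2\gamma)$. Hence $ug(u)\ge H_\gamma(u)/4$ for all $u$. Since $\bar w=g(\widetilde\Delta)$,

$$\mathbf E[\widetilde\Delta\,\bar w]\ge\tfrac14\mathbf EH_\gamma(\widetilde\Delta)\ge\tfrac14\mathbf EH_\gamma(\Delta(s))-\epsilon .\qquad\square$$

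**Lemma 5.** *Let $\Omega_{ab}=\sup_t|(\mathbb P_n-P)(\Phi_t-\Phi_{t^{ab}})|$. For any $\gamma>0$, with $\bar h=h_\gamma+n^{-1/2}$,*

$$\mathbf E\,\Omega_{ab}\le C\Big(\bar h+\sqrt{\frac{\bar hD}{\gamma n}}+\sqrt{\frac D{mn}}\Big).$$

*Proof.* By (F2), it suffices to bound the expected Rademacher average. Condition on the sample. Let $\mathcal N\subseteq\{M_{s,s'}\}$ be a $(1/m)$-net for $\|\cdot\|_n$, with $\log|\mathcal N|\le C\log(em)\le CD$. By Lemma 1, for each $t$ there is $f\in\mathcal N$ such that

$$\Phi_t-\Phi_{t^{ab}}=f\,\Phi_{t^\circ}+r_t,\qquad\|r_t\|_n\le5/m .$$

*The remainders.* They belong to the class $\{\Phi_t-\Phi_{t'}-M_{s,s'}\Phi_{t''}\}$, which has nets of size $(C/\epsilon)^{Cp}$. By (F2),

$$\mathcal R(\{r_t\})\le\frac Cm\sqrt{\frac{p\log(em)}n}=C\sqrt{\frac D{mn}} .$$

*The main terms.* Let $\widehat h=\sup_s\mathbb P_nH_\gamma(\Delta(s))$. Since $|M_{s,s'}|\le|\Delta(s)|+|\Delta(s')|$, every $f\in\mathcal N$ satisfies $\mathbb P_nH_\gamma(f)\le8\widehat h$. Write $f=f_1+f_2$, where $f_1=f\,\mathbf 1\{\gamma|f|\le1\}$. Then

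$$\|f_1\|_n^2\le8\widehat h/\gamma,\qquad\mathbb P_n|f_2|\le8\widehat h .$$

The terms $f_2\Phi_{t^\circ}$ contribute at most $8\widehat h$.

For fixed $f$, consider $\sup_t|n^{-1}\sum_i\varepsilon_if_1(\mathbf X_i)\Phi_t(\mathbf X_i)|$. By Lemma 3 its mean is at most $C\|f_1\|_n\sqrt{D/n}$. By (F3) it is sub-Gaussian about its mean, with variance proxy $\|f_1\|_n^2/n$. The expected maximum over $\mathcal N$ is therefore at most

$$C\sqrt{\frac{\widehat h}{\gamma n}}\big(\sqrt D+\sqrt{\log|\mathcal N|}\big)\le C\sqrt{\frac{\widehat hD}{\gamma n}} .$$

Finally, $\{H_\gamma(\Delta(s))\}$ is bounded by one and has nets of size $(C/\epsilon)^C$, so (F2) gives $\mathbf E\widehat h\le C\bar h$. Take expectations and apply Jensen's inequality. □

*Proof of Theorem 3(i).* The witnesses of the plain version are admissible. By Proposition 1, it remains to show that $G^*$ is certified.

We have

$$|v_{s,\gamma}-v_{s',\gamma'}|\le2\sum_c|\mathbf 1\{x_c\le s\}-\mathbf 1\{x_c\le s'\}|+2|\gamma-\gamma'| .$$

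So the votes with $\gamma\in[0,p]$ have nets of size $(Cp/\epsilon)^C$. By (F2), (F3) and a union bound, there is a constant $C_0$ such that, with probability at least $1-p^{-3}$, the following bounds hold for all pairs separated by $G^*$:

$$\sup_{s,\gamma}|(\mathbb P_n-P)v_{s,\gamma}|\le C_0\lambda,\qquad\Omega_{ab}\le\mathbf E\,\Omega_{ab}+C_0\lambda,$$

$$\max_{f\in\mathcal W_{ab}(G^*)}|(\mathbb P'_n-P)f|\le C_0\lambda .$$

Work on this event and fix such a pair. Set $\gamma=\min(m\rho,\sqrt m/4)$ and $C_1=4(46+3C_0)$.

*Case 1: $h_\gamma>C_1\rho$.* Apply Lemma 4 with $\epsilon=0$. Since $\gamma/m\le\rho$, the selected vote $v$ satisfies

$$\mathbb P'_nv\ge\tfrac14h_\gamma-6\rho-3C_0\lambda>40\lambda .$$

*Case 2: $h_\gamma\le C_1\rho$.* If $\rho\ge1/(4\sqrt m)$, then $\gamma=\sqrt m/4$, and (2) gives

$$\mathrm{Swap}(a,b)\le2h_\gamma+\frac2\gamma+\frac4m\le(2C_1+48)\rho .$$

This is excluded when the constant $C$ in the theorem is large enough.

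So $\rho<1/(4\sqrt m)$. It follows that $\gamma=m\rho$ and $D<n$, and hence that $\sqrt{D/(mn)}\le\rho$. Moreover $\bar h\le(C_1+1)\rho$, so $\bar h/\gamma\le(C_1+1)/m$. Lemma 5 now gives $\Omega_{ab}\le C_2\rho$.

Since $P(\Phi_t-\Phi_{t^{ab}})=P\psi_t$, the selected orthant witness $\psi$ satisfies

$$\mathbb P'_n\psi\ge\mathrm{Swap}(a,b)-2C_2\rho-C_0\lambda>40\lambda$$

when $C$ is large enough.

Thus $G^*$ is certified. The total probability of failure is at most $3p^{-3}\le1/p$. □

*Proof of Theorem 3(ii).* The rank version is almost surely unchanged when $\mathbf X$ is replaced by $\mathbf U$. We may therefore assume uniform margins. We may also take $m$ to be the smallest group size of $G^*$.

Let $\epsilon=\sqrt2\lambda$. By (F4), with probability at least $1-4p^{-3}$, all marginal empirical distribution functions in both halves are within $\epsilon$ of the uniform one. On this event $|q_c(s)-s|\le\epsilon$, and the $\mathbb P_n'$-probability that $x_c$ lies between $s$ and $q_c(s)$ is at most $3\epsilon$.

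*Wrong partitions.* The held-out mean of $v_{q(s),\gamma}$ is within $6\epsilon<12\lambda$ of that of the admissible function

$$\big(\mathbf 1\{x_a\le s\}-\mathbf 1\{x_b\le s\}\big)\,w_{q(s),\gamma}(x).$$

Apply Proposition 1 to the lists formed by these functions. Outside a further event of probability $2p^{-3}$, no $G\ne G^*$ with $|G|\ge|G^*|$ is certified.

*The true partition.* Here $\gamma=\sqrt m/4$. Fix a pair separated by $G^*$. We have $\mathbf E|\Delta(s)-\Delta(s')|\le2|s-s'|$. By (2), some grid point $s$ satisfies

$$\mathbf EH_\gamma(\Delta(s))\ge\frac\eta2-\frac2m-\frac2p-\frac1\gamma\ge\frac\eta2-\frac8{\sqrt m}.$$

Conditionally on the first half of the sample, Lemma 4 gives

$$Pv_{q(s),\gamma}\ge\frac\eta8-\frac4{\sqrt m}-8\lambda>44\lambda .$$

By Hoeffding's inequality, the held-out mean of this witness exceeds $40\lambda$ with probability at least $1-p^{-8}$. A union bound over pairs shows that the total probability of failure is at most $7p^{-3}\le1/p$. □

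### A.5. The computational boundary: Proof of Theorem 4

(i) Within a group, $\mathrm{Cord}_2$ vanishes. Between groups, (2) and the assumption on $\eta$ give $\mathrm{Cord}_2\ge\eta^2/36>18\lambda$. It therefore suffices to estimate $\mathrm{Cord}_2$ to within $9\lambda$.

Apply (F4) to all variables $X_a$ and $X_a\vee X_c$, using $\mathbf U$ in the copula case. With probability at least $1-2p^{-2}$, all their empirical distribution functions have error at most $\epsilon=\sqrt2\lambda$. In the class $\mathcal F$, the error of $\widehat{\mathrm{Cord}}_2$ is then at most $2\epsilon$.

In the class $\mathcal C$, each normalized rank is within $\epsilon$ of the corresponding value of $U_a$, and the distribution function of $U_a\vee U_c$ is 2-Lipschitz. Its rank-based estimate thus has error at most $3\epsilon$. The error of $\widehat{\mathrm{Cord}}_2$ is at most $6\epsilon<9\lambda$.

Each triple $(a,b,c)$ requires sorting $2n$ numbers, which gives the operation count.

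(ii) From each example $(W,Y)$, build a context containing $m$ copies of each $W_j$. Draw $\xi$ uniformly from $\{\pm1\}^{2m}$, and replace it by $-\xi$ if $Y\mathrm{maj}(\xi)=-1$. Since $\mathrm{maj}$ is odd, the result has density $1+Y\mathrm{maj}(\xi)$, as in the template of Appendix A.2. All variables are fair signs. Jitter them, so that the following bounds apply in both classes.

Before jittering, each context variable has correlation one with its copies. Because $r\ge2$, it has correlation zero with every other variable. By (3), it is separated by at least $1/4$ from all variables outside its group.

Under the null hypothesis the targets form a single group, so $|G^*|=d+1$.

Under the alternative, apply (4) to the orthant $\{W_j\le-1\text{ for all }j\in S\}$. The two halves of the targets are separated by at least $2^{-r-2}/\sqrt m$, so $|G^*|=d+2$.

In both cases the law belongs to $\mathcal F(m,\eta)\cap\mathcal C(m,\eta)$. The test rejects the null hypothesis when $|\widehat G|=d+2$. □
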